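\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\bh}{\widehat\beta}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L_n}

\title{Standardized model checks for semiparametric accelerated failure time models:\\ a zero--$\alpha$--one law and an optimal replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semiparametric accelerated failure time (AFT) model is checked with suprema of cumulative sums of martingale residuals. The recommended tests divide these sums by estimated standard errors, but existing theory covers only the unstandardized sums. We determine the limiting sizes of the standardized tests. The functional form test has the nominal size. The omnibus test rejects a correct model with probability tending to one as soon as one covariate is continuous. The link function test has size zero with exponential multipliers. With Gaussian multipliers its size is nominal or one, according as an explicit index of the residual distribution is below or above the number of covariates. For uncensored data with long follow-up, it is valid for two covariates and invalid for three or more. We then construct a replacement that needs no trimming or density estimation. It has the correct limiting size for any bounded covariate distribution and has root-$n$ local power. It also attains the exact detection boundary, including the constant, for departures confined to early failures or extreme covariate values.
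\end{abstract}

\section{Introduction}
The accelerated failure time (AFT) model is a linear regression for a logarithmic failure time that may be censored. In its semiparametric form the error distribution is unknown. The coefficients can be estimated by rank methods (Tsiatis 1990; Jin et al.\ 2003), by their induced smoothed versions (Brown and Wang 2007), or by least squares (Jin et al.\ 2006).

Cumulative sums of martingale residuals are the usual tool for checking such models. Lin et al.\ (1993) developed them for the Cox model, and Nov\'ak (2013) adapted them to the AFT model. Choi et al.\ (2023) proposed functional form, link function and omnibus tests for the AFT model, each in an unstandardized and a standardized version. Standardization accounts for much of the power in their simulations; in one setting it raises the rejection rate from 0.022 to 0.233. The standardized tests are the ones recommended for the \textbf{afttest} package (Bae et al.\ 2025).

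Three questions remain. First, are these tests valid? Weak convergence of the residual process does not answer this, because its variance vanishes at the edges of the index set. In econometrics the difficulty is avoided by bounding the variance from below (Andrews and Shi 2013; Armstrong 2014). Untrimmed suprema have been studied for empirical distribution functions (Eicker 1979; Jaeschke 1979; Einmahl 1996) and for self-normalized sums with one index (Cs\"org\H{o} et al.\ 2003), but these results do not cover fitted residuals with several indices. Second, what does standardization cost in power against ordinary local alternatives? Third, how much sensitivity at the edges is attainable? For a simple hypothesis about a univariate distribution, D\"umbgen and Wellner (2014) combined tail sensitivity with root-$n$ power. We know of no corresponding result for censored regression.

We answer these questions. The limiting size of a standardized test is $0$, $\alpha$ or $1$, and apart from one boundary case we determine which. Where the functional form and link function tests are valid, their power against root-$n$ alternatives equals their size. We then give a single valid test that retains root-$n$ power and attains the exact detection boundary at the edges, whether one covariate, several covariates, or time and covariates together are involved.

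Section~2 describes the model. Section~3 states the results for the standardized tests and introduces the replacement. Section~4 evaluates the validity criterion in two scenarios, and Section~5 concludes. Regularity conditions and proofs are in the Appendix.

\section{Semiparametric AFT model and estimation}
We observe independent copies $(X_i,\Delta_i,Z_i)$, $i=1,\ldots,n$, where $X_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$ and $Z_i\in\mathbb R^p$. The model is
\[
\log T_i=-Z_i^\top\beta_0+\epsilon_i ,
\]
with $\epsilon_i$ independent of $(Z_i,C_i)$. The error has hazard $\lambda$ and cumulative hazard $\Lambda$. Censoring may depend on the covariates. Put
\[
e_i(\beta)=\log X_i+Z_i^\top\beta,\qquad N_i(t,\beta)=\Delta_iI\{e_i(\beta)\le t\},\qquad Y_i(t,\beta)=I\{e_i(\beta)\ge t\}.
\]
An omitted argument $\beta$ means $\beta_0$, and time integrals start at $-\infty$. The processes $M_i(t)=N_i(t)-\int^tY_i\,d\Lambda$ are martingales. As in Tsiatis (1990), we follow residuals up to a horizon $\tau$ at which a positive fraction remains at risk.

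We allow any estimator with an expansion
\begin{equation}\label{eq:lin}
n^{1/2}(\bh-\beta_0)=n^{-1/2}\sum_i\xi_i+o_p(1),
\end{equation}
and write $\widehat\xi_i$ for the estimated influence values. Let $\widehat\Lambda(t,\beta)$ be the Nelson--Aalen estimator computed from the $e_i(\beta)$. The martingale residuals are $\widehat M_i(t)=N_i(t,\bh)-\int^tY_i(s,\bh)\,d\widehat\Lambda(s,\bh)$.

\section{Model-checking procedures}
\subsection{Multi-parameter stochastic process}
For a set $A$ of covariate values, write $P(A)=P(Z\in A)$, write $i\in A$ when $Z_i\in A$, and let $|A|$ be the number of such subjects. Let $R_A(s,\beta)=\sum_{i\in A}Y_i(s,\beta)/\sum_iY_i(s,\beta)$, with population value $r_A(s)$ at $\beta_0$. Define
\[
w_i(t,A;\beta)=N_i(t,\beta)\{1_A(Z_i)-R_A(e_i(\beta),\beta)\},\qquad U(t,A;\beta)=\sum_iw_i(t,A;\beta).
\]
Then $U(t,A;\bh)=\sum_{i\in A}\widehat M_i(t)$. A \emph{cell} is a pair $(t,A)$ with $t\le\tau$ and $A=\{Z\le z\}$ an orthant. The process of Choi et al.\ (2023) is $W_n(t,A)=n^{-1/2}U(t,A;\bh)$. Set
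\begin{gather*}
m_i(t,A)=\int^t\{1_A(Z_i)-r_A\}\,dM_i,\qquad \sigma^2(t,A)=\E\, m_1(t,A)^2,\\
D(t,A)=-\int^t\E[Y_1(s)\{1_A(Z_1)-r_A(s)\}Z_1]\,\lambda'(s)\,ds,
\end{gather*}
and $\widehat m_i(t,A)=\int^t\{1_A(Z_i)-R_A(s,\bh)\}\,d\widehat M_i(s)$. The following lemma is the known first-order theory (Lin et al.\ 1998; Nov\'ak 2013; Choi et al.\ 2023).

\begin{lemma}\label{lem:basic}
Assume C1 and C2 of the Appendix, and fix $K$. Uniformly over cells and $|\beta-\beta_0|\le Kn^{-1/2}$,
\[
U(t,A;\beta)=\sum_im_i(t,A)+nD(t,A)^\top(\beta-\beta_0)+o_p(n^{1/2}),\qquad \widehat\Lambda(t,\beta)-\Lambda(t)=O_p(n^{-1/2}).
\]
Under C3 as well, $n^{-1}\sum_i(\widehat m_i-m_i)^2\to0$ uniformly in probability, and $W_n$ converges weakly to the centered Gaussian process $\W$ with the covariance of $m_1+D^\top\xi_1$.
\end{lemma}

We use the linearized resampling of Bae et al.\ (2025). Let $\widehat h_i=\widehat m_i+\widehat D^\top\widehat\xi_i$, where $\widehat D$ estimates $D$. The multipliers $G_i$ are i.i.d.\ with mean zero, variance one and a moment generating function that is finite near zero. They are called \emph{exponential} if $G_i+1$ is standard exponential. The standardized statistic and its resampled version are
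\begin{equation}\label{eq:S}
S_n=\sup\frac{|U(t,A;\bh)|}{\|\widehat h(t,A)\|},\qquad S_n^*=\sup\frac{|\sum_iG_i\widehat h_i(t,A)|}{\|\widehat h(t,A)\|},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ and $0/0=0$. The test rejects when $P^*(S_n^*\ge S_n)\le\alpha$, where $P^*$ is probability given the data and $0<\alpha<1$. Thus we ignore the Monte Carlo error from using finitely many paths.

Local alternatives are those in which the hazard of $\epsilon$ given $(Z,C)$ is
\begin{equation}\label{eq:local}
\lambda(s)\{1+\kappa n^{-1/2}\psi(s,Z)I(s\le\tau)\},
\end{equation}
with $\kappa$ fixed and $\psi$ bounded.

\subsection{Specific test forms}
\subsubsection{Functional form and link function tests}
These tests take the suprema in \eqref{eq:S} at $t=\tau$, over the orthants of a subvector $Z^\circ$ of $k$ covariates. The functional form test has $k=1$ and the link function test has $k=p$. We scale $Z^\circ$ to $[0,1]^k$.

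Let $Q_z$ be the law of $M=M_1(\tau)$ given $Z^\circ\le z$, extended by continuity to all $z\in[0,1]^k$. Let $j(z)$ be the number of zero coordinates of $z$. With $\varphi(x)=x-x^2/2$, define
\begin{gather*}
\Phi_z(\theta,b)=\int e^{\theta\varphi(bx)}\,dQ_z(x),\qquad
\theta(z)=\max\{\theta\in[0,1]:\Phi_z(\theta,b)\le1\text{ for all }b\in\mathbb R\},\\
\Gamma=\sup_{z:\,j(z)\ge1}\frac{j(z)-1}{\theta(z)}.
\end{gather*}

\begin{theorem}\label{thm:link}
Suppose the AFT model and C1--C5 hold. Then $\Gamma<\infty$ and
\[
\frac{S_n^2}{2\log\log n}\to\max(k,\Gamma)\quad\text{in probability}.
\]
The rejection probability has the following limits.
\begin{itemize}
\item[(a)] If $k=1$, the limit is $\alpha$.
\item[(b)] If $k\ge2$ and the multipliers are Gaussian, the limit is $\alpha$ when $\Gamma<k$ and $1$ when $\Gamma>k$.
\item[(c)] If $k\ge2$ and the multipliers are exponential, the limit is $0$.
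\end{itemize}
The same limits hold under every alternative \eqref{eq:local}.
\end{theorem}

Two kinds of orthants compete. About $(\log n)^k$ nearly independent orthants contain many subjects, and resampling reproduces their behavior. About $(\log n)^{k-1}$ contain only of order $\log\log n$ subjects, and there the whole residual distribution matters. Kabluchko and Wang (2014) analyze a related competition for the increments of a random walk. The tails of self-normalized sums are governed by $\Phi_z$; see Shao (1997) and de la Pe\~na et al.\ (2004).

\subsubsection{Omnibus test}
Here the suprema in \eqref{eq:S} run over all cells.

\begin{theorem}\label{thm:omni}
Suppose the AFT model and C1--C4 hold, and at least one covariate has a continuous distribution. Then $n^{-a}S_n\to\infty$ in probability for every $a<1/6$, while $S_n^*=O_p(\log n)$. The rejection probability therefore tends to one. This remains true if the suprema include times beyond $\tau$.
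\end{theorem}

The cause is a group of about $n^{1/3}$ subjects that happens to have no early failure. Its residuals are all small and negative, so the estimated standard error of their sum is far too small.

\subsection{An averaged test}
\subsubsection{Test procedure}
We replace the maximum of ratios by an average of products. For $u=(u_0,\ldots,u_p)\in(0,1]^{p+1}$, let $\widehat A$ be the orthant whose $q$th endpoint is the $\lceil nu_q\rceil$th order statistic of the $q$th covariate. Let $\nu=\lceil nu_0\rceil$. Let $\widehat t(\beta)$ be the $\nu$th smallest uncensored residual at $\beta$, or $\tau$ if fewer than $\nu$ of them are at most $\tau$. For $x\in\mathbb R$, let $\gamma$ be
\[
\frac{x}{1+(\nu|\widehat A|/n)^{1/2}}\quad\text{clipped to }[-1/2,1/2].
\]
Let $\Pi$ be the law under which $u_0,\ldots,u_p,x$ are independent, $\Pi(u_q\le s)=\{1+\log\log(e/s)\}^{-1}$, and $x$ has density proportional to $\exp(-|x|^{3/2})$.

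\begin{enumerate}
\item Compute
\[
\bar\cE_n=\int\cE(u,x;\bh)\,d\Pi,\qquad \cE(u,x;\beta)=\prod_i\{1+\gamma w_i(\widehat t(\beta),\widehat A;\beta)\}.
\]
\item At the cell $(\widehat t(\bh),\widehat A)$, compute $\widehat m_i$ and the vector $\widetilde D$ with entries
\[
\widetilde D_q=n^{-1/2}\{U(\cdot\,;\bh+n^{-1/2}\iota_q)-U(\cdot\,;\bh)\},
\]
where $\iota_q$ is the $q$th unit vector.
\item With Gaussian multipliers, generate
\[
\bar\cE_n^*=\int\exp\Big\{\gamma\sum_iG_i(\widehat m_i+\widetilde D^\top\widehat\xi_i)-\tfrac12\gamma^2\|\widehat m\|^2\Big\}\,d\Pi .
\]
\item Reject when $P^*(\bar\cE_n^*\ge\bar\cE_n)\le\alpha$.
\end{enumerate}

Averaging likelihood ratios follows Robbins (1970) and Chan and Walther (2013). Product martingales for censored data appear in ter Schure et al.\ (2024) and in arXiv:2612.12826. Estimating a slope by perturbing the parameter is in the spirit of Zeng and Lin (2008). The additional difficulty here is that estimating $\beta$ reorders the residuals and destroys the martingale property. Lemma~\ref{lem:reorder} in the Appendix controls this effect in all cells at once, however small they are.

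\subsubsection{Size and power}
\begin{theorem}\label{thm:valid}
Suppose the AFT model and C1--C3 hold, and $\W$ is not identically zero.
\begin{itemize}
\item[(a)] The $p$-value of the averaged test is asymptotically uniform.
\item[(b)] If \eqref{eq:local} shifts the limit of $W_n$ by a nonzero function, the limiting power tends to one as $\kappa\to\infty$.
\end{itemize}
The test is also consistent against any fixed law with bounded covariates for which $\bh\to\beta^*$ in probability, $n^{-1}\sum_i|\widehat\xi_i|^2=O_p(1)$, $e_1(\beta^*)$ is continuous with $P\{e_1(\beta^*)>\tau\}>0$, and $n^{-1/2}\sup|W_n|$ has a positive limit.
\end{theorem}

The covariates in Theorem~\ref{thm:valid} may be discrete, continuous or mixed. For the optimality result, suppose that $Z$ has a density on $[0,1]^p$ bounded away from zero and infinity. For $v\in(0,1]^{p+1}$, choose $t_v\le\tau$ with $\Lambda(t_v)=v_0\Lambda(\tau)$, and let $A_v=\{Z\le(v_1,\ldots,v_p)\}$. Let $P_{v,b}$ be the law in which the hazard of $\epsilon$ given $(Z,C)$ is
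\[
\lambda(s)\{1+\gamma_vg_v(s,Z)\},\qquad g_v=I(s\le t_v)\{1_{A_v}(Z)-r_{A_v}(s)\},\qquad \gamma_v=\frac{b}{n^{1/2}\sigma(t_v,A_v)}.
\]
The law of $(Z,C)$ is unchanged. To first order, $P_{v,b}$ moves the residual sum in this cell by $b$ standard deviations.

Let $a_0,\ldots,a_p\in(0,1]$ depend on $n$, with $a_1\cdots a_p\le1/4$. Put
\[
\mathcal V_n=\{v:a_q\le v_q\le a_q^{1/2}\text{ for all }q\},\qquad \cL=\sum_{q=0}^p\log\log(e/a_q).
\]

\begin{theorem}\label{thm:opt}
Assume C1, C2 and the density condition above. Suppose $\cL\to\infty$ and $na_0\cdots a_p/\cL\to\infty$. Let $b^2=2\rho\cL$ for a fixed $\rho>0$.
\begin{itemize}
\item[(a)] If $\rho>1$ and C6 holds, the power of the averaged test against $P_{v,b}$ tends to one, uniformly over $v\in\mathcal V_n$.
\item[(b)] If $\rho<1$, every test of asymptotic level $\alpha$ has minimum power over $\mathcal V_n$ at most $\alpha+o(1)$. This holds even if the test knows $\beta_0$, $\lambda$, the law of $(Z,C)$, $b$ and the $a_q$.
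\end{itemize}
\end{theorem}

The averaged test does not use the $a_q$. Taking $a_q=1$ removes a coordinate from the problem and from $\cL$. The same test is therefore optimal for the cells of the functional form, link function and omnibus tests.

\section{Two scenarios}
\subsection{Scenario 1: no censoring}
Without censoring, $Q_z$ depends only on $\Lambda(\tau)$. The criterion then takes the same form for every error distribution.

\begin{corollary}\label{cor}
Assume C1--C5, no censoring, and that $\Lambda(\tau)$ exceeds a sufficiently large absolute constant. With Gaussian multipliers, the standardized link function test has limiting size $\alpha$ for $p\le2$ and limiting size one for $p\ge3$.
\end{corollary}

\subsection{Scenario 2: infrequent failures}
Suppose that, as $z\to0$, subjects with $Z^\circ\le z$ remain at risk at $\tau$ with probability at least $\pi_0$. Those who do have $M=-\Lambda(\tau)$. Taking $b=-1/\Lambda(\tau)$ gives $\Phi_0(\theta,b)\ge\pi_0e^{\theta/2}$. Hence $\Gamma>k$ whenever
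\[
\pi_0>\exp\{-(k-1)/(2k)\}.
\]
This threshold is about $0.78$ for two covariates and $0.69$ for four. Two covariates can thus be enough to invalidate the test.

\section{Conclusion}
Standardization leaves the functional form test valid but removes its root-$n$ power. It invalidates the omnibus test, and it leaves the link function test valid only for suitable multipliers, dimensions and residual distributions. The averaged test has the correct limiting size, root-$n$ power and the optimal detection boundary for small cells.

These are limit theorems, and we report no simulations. Choi et al.\ (2023) found conservative sizes for $n\le500$, so the limits in Theorems~\ref{thm:link} and~\ref{thm:omni} may emerge slowly. An implementation that floors the variance or searches a coarse grid defines a different test. The case $\Gamma=k$ is open, as is the extension of Theorems~\ref{thm:link}, \ref{thm:valid} and~\ref{thm:opt} to $\tau=\infty$.

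\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{J. Econometrics} 181, 92--116.
\item Bae, W., Choi, D., Yan, J. and Kang, S. (2025). Diagnostics for semiparametric accelerated failure time models with R package afttest. arXiv:2511.09823.
\item Brown, B. M. and Wang, Y.-G. (2007). Induced smoothing for rank regression with censored survival times. \emph{Stat. Med.} 26, 828--836.
\item Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 409--428.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
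\item Choi, D., Bae, W., Yan, J. and Kang, S. (2023). A general model-checking procedure for semiparametric accelerated failure time models. arXiv:2305.11445.
\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Darling--Erd\H{o}s theorem for self-normalized sums. \emph{Ann. Probab.} 31, 676--692.
\item de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 1902--1933.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\item D\"umbgen, L. and Wellner, J. A. (2014). Confidence bands for distribution functions: a new look at the law of the iterated logarithm. arXiv:1402.2918.
\item Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. \emph{Ann. Statist.} 7, 116--138.
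\item Einmahl, J. H. J. (1996). Extension to higher dimensions of the Jaeschke--Eicker result on the standardized empirical process. \emph{Comm. Statist. Theory Methods} 25, 813--822.
\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.} 7, 108--115.
\item Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. \emph{Biometrika} 90, 341--353.
\item Jin, Z., Lin, D. Y. and Ying, Z. (2006). On least-squares regression with censored data. \emph{Biometrika} 93, 147--161.
\item Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Process. Appl.} 124, 2824--2867.
\item Khoshnevisan, D. (2002). \emph{Multiparameter Processes}. Springer.
\item Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.
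\item Lin, D. Y., Wei, L. J. and Ying, Z. (1998). Accelerated failure time models for counting processes. \emph{Biometrika} 85, 605--618.
\item Nov\'ak, P. (2013). Goodness-of-fit test for the accelerated failure time model based on martingale residuals. \emph{Kybernetika} 49, 40--59.
\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
\item Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Ann. Probab.} 25, 285--328.
\item ter Schure, J., P\'erez-Ortiz, M. F., Ly, A. and Gr\"unwald, P. (2024). The anytime-valid logrank test. \emph{New England J. Statist. Data Sci.} 2, 190--214.
\item \emph{Test martingales for right-censored data} (2026). arXiv:2612.12826.
\item Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.
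\item Zeng, D. and Lin, D. Y. (2008). Efficient resampling methods for nonsmooth estimating functions. \emph{Biostatistics} 9, 355--363.
\end{list}}

\appendix
\section{Appendix}
The regularity conditions are as follows.
\begin{itemize}
\item[C1] $Z$ is bounded and $\Lambda(\tau)>0$. On $(-\infty,\tau+1]$, $\lambda$ is absolutely continuous and $\int\lambda'^2/\lambda<\infty$.
\item[C2] $\log C+Z^\top\beta_0$ has no atoms in $(-\infty,\tau+1]$. Given $Z$, it exceeds $\tau+1$ with probability bounded away from zero.
\item[C3] Expansion \eqref{eq:lin} holds, where $\xi_i$ is a centered, square integrable function of the $i$th observation, and $n^{-1}\sum_i|\widehat\xi_i-\xi_i|^2\to0$ in probability.
\item[C4] Uniformly over cells, $\widehat D-D=o_p(1)$ and $|\widehat D(t,A)|\le O_p(1)\min(|A|,n-|A|)/n$.
\item[C5] $Z^\circ$ has a continuous positive density on $[0,1]^k$. The law of $M$ given $Z^\circ=z$ is weakly continuous in $z$, and $\sup_zP(|M|\le s\mid Z^\circ=z)=O(|\log s|^{-k})$ as $s\downarrow0$. The variance of $\W(\tau,A)$ is positive for orthants of $Z^\circ$ with $0<P(A)<1$.
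\item[C6] $n^{1/2}(\bh-\beta_0)$ and $n^{-1}\sum_i|\widehat\xi_i|^2$ are bounded in probability under $P_{v,b}$, uniformly over $\mathcal V_n$.
\end{itemize}
Condition C4 holds for the empirical version of $D$ when $\lambda$ is replaced by a uniformly consistent estimate whose total variation is $O_p(1)$. As for C6, samples from $P_{v,b}$ and from the null can be coupled to differ in $O_p\{(n\cL v_0\cdots v_p)^{1/2}\}=o_p(n^{1/2})$ observations. This changes the Gehan estimating function by $o_p(n^{1/2})$, uniformly in $\beta$. That function is monotone, so C6 holds for the Gehan estimator when its slope is nonsingular and is estimated by difference quotients with step $n^{-1/2}$.

Below, $c$ and $K$ denote positive constants whose values may change. Stochastic order symbols refer to the joint law of the data and multipliers. By C1 and the Cauchy--Schwarz inequality,
\[
\lambda(t)\le\int^t|\lambda'|\le K\Lambda(t)^{1/2}.
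\]
Thus $\Lambda$ and $\Lambda^{1/2}$ are Lipschitz on $(-\infty,\tau+1]$.

We also use the following bound. Suppose a family of vectors $f\in\mathbb R^n$, determined by the data, lies in $n^{O(1)}$ subspaces of bounded dimension. Then, uniformly over the family,
\begin{equation}\label{eq:sub}
\Big|\sum_iG_if_i\Big|\le\|f\|\,O_p(\log n).
\end{equation}
To see this, apply Bernstein's inequality to an orthonormal basis of each subspace and take a union bound.

\subsection{Proof of Lemma~\ref{lem:basic}}
We recall the argument in our notation. The indicators defining $N_i$, $Y_i$ and $A$ form Vapnik--Chervonenkis classes in $(s,z,\beta)$. They are $L_2$-continuous at $\beta_0$, uniformly in $s\le\tau$ and $z$, because $e_1$ has no atoms below $\tau+1$. Both $U/n$ and $\widehat\Lambda$ are ratios and Stieltjes integrals of their empirical means, with denominators bounded away from zero.

Let $\bar U$ and $\Lambda_\beta$ be the population versions. The delta method and asymptotic equicontinuity give, uniformly,
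\[
U=\sum_im_i+n\bar U+o_p(n^{1/2}),\qquad \widehat\Lambda-\Lambda_\beta=O_p(n^{-1/2}).
\]
Here
\[
\bar U(t,A;\beta)=\int^t\E\big[Y_1(s,\beta)\{1_A(Z_1)-r_A(s,\beta)\}\{\lambda(s-Z_1^\top(\beta-\beta_0))-\lambda(s)\}\big]\,ds,
\]
and $\Lambda_\beta'(s)$ is an average of $\lambda(s-Z^\top(\beta-\beta_0))$ over the population at risk. Since $\lambda'$ is integrable, translation of $\lambda$ is differentiable in $L_1$. This proves both expansions. The assertion about $\widehat m_i$ follows from the uniform consistency of $R_A$ and $\widehat\Lambda$. Weak convergence follows from C3 and the Donsker property of the class $\{m_1(t,A)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:link}}
Write $L=\log\log n$ and $\ell=\exp(L^2)$. Since $U(\tau,A^c;\bh)=-U(\tau,A;\bh)$, we may index the test by the orthants and complements of orthants with $P(A)\le1/2$. For a complement we put $\widehat h(A^c)=-\widehat h(A)$. We divide these sets into four classes:
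\[
\begin{array}{llll}
\text{sparse:}& nP(A)\le L^6, &\qquad\text{small:}& L^6<nP(A)\le\ell,\\
\text{central:}& \ell<nP(A)\le n/\ell, &\qquad\text{large:}& P(A)>1/\ell .
\end{array}
\]
We first use the true residuals $M_i=M_i(\tau)$, which are bounded and centered given $Z_i$. By C5 their conditional variances given $Z_i^\circ$ are bounded away from zero. Let
\[
h_i(A)=1_A(Z_i)M_i,\qquad \cT(A)=\frac{\sum_ih_i(A)}{\|h(A)\|},\qquad \cT^*(A)=\frac{\sum_iG_ih_i(A)}{\|h(A)\|}.
\]
Bounds over families of sets are understood to hold simultaneously, with probability tending to one.

\medskip\noindent\emph{Step 1: discretization.}
Put $\eta=L^{-6}$. For an orthant, round each $z_q$ up and down to powers of $(1+\eta)^{-1}$. For a complement with $2^{-j-1}<\max_q(1-z_q)\le2^{-j}$, round each $1-z_q$ to multiples of $\eta2^{-j}$. This gives brackets $A^-\subset A\subset A^+$ such that $B=A^+\setminus A^-$ satisfies $P(B)\le K\eta P(A)$.

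The orthants with $s\le P(A)\le s'$ require $O\{\eta^{-k}\log^{k-1}(e/s)\log(es'/s)\}$ brackets. For complements the factor $\log^{k-1}(e/s)$ is absent. The numbers of brackets are therefore at most
\begin{equation}\label{eq:count}
(\log n)^{k-1+o(1)},\qquad(\log n)^{k+o(1)},\qquad(\log n)^{o(1)}
\end{equation}
for the sets with $1\le nP(A)\le\ell$, the central sets and the large sets, respectively.

For independent centered variables $\chi_i$ at fixed locations $Z_i^\circ$, Cairoli's inequality (Khoshnevisan 2002, Chapter~1) gives
\[
\E\sup_z\exp\Big(s\sum_{i\in B,\,Z_i^\circ\le z}\chi_i\Big)\le e^k\,\E\exp\Big(s\sum_{i\in B}\chi_i\Big).
\]
Indeed, apply its $L_r$ form, with constant $\{r/(r-1)\}^{rk}$, to the $r$th root of the exponential, and let $r\to\infty$. We use this with $\chi_i=M_i$ given the covariates, and with $\chi_i=G_iM_i$ given the data.

Bernstein's inequality and \eqref{eq:count} show that $|B|\le K\{\eta nP(A)+L\}$. By the last display, the sums over $A\setminus A^-$ are then at most $K\{(|B|L)^{1/2}+L\}$ in absolute value. For sets that are not sparse, we also have
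\[
\|h(A)\|^2=n\E(M^21_{A^-})\{1+O(L^{-5/2})\}.
\]
For these sets, with a uniform error $O(L^{-2})$, we may thus replace $A$ by $A^-$ and the denominators by $\{n\E(M^21_{A^-})\}^{1/2}$. Each resulting variable has tails at most $2\exp\{-(1-o(1))x^2/2\}$ for $x=O(L^{1/2})$. By \eqref{eq:count}, the suprema of both $\cT^2/(2L)$ and $\cT^{*2}/(2L)$ are at most
\begin{equation}\label{eq:upper}
k-1+o_p(1)\ \text{(small)},\qquad k+o_p(1)\ \text{(central)},\qquad o_p(1)\ \text{(large)}.
\end{equation}

\medskip\noindent\emph{Step 2: central sets.}
Let $A_1,\ldots,A_J$ be the lower brackets of the central sets. Let $\zeta$ be a centered Gaussian vector whose covariance is the correlation matrix of $(M1_{A_j})_{j\le J}$.

We use Yurinskii's coupling (Pollard 2002, Chapter~10). A sum of independent centered vectors $\chi_i\in\mathbb R^J$ can be coupled within distance $3\delta$ of a Gaussian vector with the same covariance, except with probability $K\omega(1+|\log\omega|/J)$, where $\omega=J\delta^{-3}\sum_i\E|\chi_i|^3$. Take $\delta=1/L$. For the normalized sums of Step~1, and conditionally for their resampled versions,
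\[
\omega\le KJ^{5/2}L^3\ell^{-1/2}\to0 .
\]
The conditional covariance of the resampled vector differs from that of $\zeta$ by $O\{(L/\ell)^{1/2}\}$ in each entry. Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ in operator norm, the two Gaussian vectors can be coupled within $o_p(1/L)$.

The Gaussian anti-concentration inequality (Chernozhukov et al.\ 2015) gives
\[
\sup_xP\big(\big|\max_j|\zeta_j|-x\big|\le\delta\big)\le K\delta(\log J)^{1/2}\le K\delta L^{1/2}.
\]
Hence the law of the central supremum of $|\cT|$, and the conditional law of that of $|\cT^*|$, approach the law of $\max_j|\zeta_j|$ in Kolmogorov distance. This remains true after perturbations of size $o_p(L^{-1/2})$.

Now consider the orthants whose sides are powers of $1/L$ in $[n^{-1/(2k)},\ell^{-2}]$. They are central, there are $(\log n)^{k-o(1)}$ of them, and their pairwise correlations are $O(L^{-1/2})$. Slepian's inequality and the union bound yield $\max_j\zeta_j^2/(2L)\to k$ in probability.

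\medskip\noindent\emph{Step 3: properties of $\theta(z)$.}
Choose $s_0>0$ with $P(|M|>s_0\mid Z^\circ)\ge1/2$. We have $\varphi\le1/2$ everywhere and $\varphi(x)\le-3/2$ for $|x|\ge3$. Thus, for $|b|\ge3/s_0$ and $0\le\theta\le1$,
\begin{equation}\label{eq:bigb}
\E\{e^{\theta\varphi(bM)}\mid Z^\circ\}\le(e^{\theta/2}+e^{-3\theta/2})/2\le1 .
\end{equation}
For $|b|\le3/s_0$ the same expectation is at most $1-c\theta b^2+K\theta^2b^2$. So some $\theta_0>0$ makes it at most one for all $b$. In particular $\theta(z)\ge\theta_0$ and $\Gamma<\infty$.

The function $\{\Phi_z(\theta,b)-1\}/b^2$ is jointly continuous if we give it the value $-\frac12\theta(1-\theta)\int x^2dQ_z$ at $b=0$. It is negative for $0<\theta<\theta(z)$, because for $b\ne0$ the function $\Phi_z$ is convex in $\theta$ with negative derivative at zero. By compactness and \eqref{eq:bigb}, each such $\theta$ satisfies $\sup_b\Phi_{z'}(\theta,b)\le1$ for all $z'$ near $z$.

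\medskip\noindent\emph{Step 4: upper bound on sparse sets.}
For every $\varepsilon>0$, a set of probability $O(1/n)$ contains more than $\varepsilon L$ subjects with probability $o\{(\log n)^{-k}\}$. So $|B|=o(L)$ for all sparse brackets counted in \eqref{eq:count}. Each set with $nP(A)\le1$ lies in an upper bracket of probability $O(1/n)$, and for these sets $\cT(A)^2\le|A|=o(L)$.

Fix $y>\Gamma$ and suppose that a sparse set has $\cT(A)^2\ge2yL$. Then $|A^-|\ge yL$. Choose $s>0$ with $\sup_zP(|M|\le s\mid Z^\circ=z)^y\le e^{-k}$. By a union bound, every $A^-$ with at least $yL$ subjects contains one with $|M_i|>s$. Hence $s\le\|h(A)\|\le KL^3$.

Take $b$ of the form $\pm(1-\varepsilon)^r$, $r\in\mathbb Z$, with the sign of $\cT(A)$ and with $|b|\,\|h(A)\|/(2yL)^{1/2}\in(1-\varepsilon,1]$. Only $O(\log L)$ values of $b$ can occur. Since $\varphi\le1/2$,
\begin{equation}\label{eq:event}
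\sum_{i\in A^-}\varphi(bM_i)\ge\sum_{i\in A}\varphi(bM_i)-|B|/2\ge(1-\varepsilon^2)yL-o(L).
\end{equation}

For each $z$ with $j(z)\ge1$, choose $0<\theta<\theta(z)$ with $\theta y>j(z)-1$. Take a neighborhood as in Step~3, on which the nonzero coordinates of $z$ stay away from zero. It contains the corners of at most $(\log n)^{j(z)-1+o(1)}$ sparse brackets. If $A^-$ has its corner $z'$ in this neighborhood, then
\[
\E\exp\Big\{\theta\sum_{i\in A^-}\varphi(bM_i)\Big\}=\big[1+P(A^-)\{\Phi_{z'}(\theta,b)-1\}\big]^n\le1 .
\]
So the first sum in \eqref{eq:event} reaches the stated bound with probability at most $(\log n)^{-\theta y(1-\varepsilon^2)+o(1)}$. Finitely many neighborhoods cover the compact set $\{j(z)\ge1\}$, and eventually they contain all sparse corners. For small $\varepsilon$ the union bound tends to zero. Complements need only $(\log n)^{o(1)}$ brackets, so $\theta_0$ suffices for them. Thus the sparse supremum of $\cT^2/(2L)$ is at most $\Gamma+o_p(1)$.

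\medskip\noindent\emph{Step 5: lower bound on sparse sets.}
Points with $\theta(z)=1$ contribute less than $k$ to $\Gamma$. Fix, therefore, $z$ with $j=j(z)\ge2$, and fix $\theta$ with $\theta(z)<\theta\le1$. Choose $b$ with $\Phi_z(\theta,b)>1$. By convexity there is $\theta'\in(0,\theta)$ with $\Phi_z(\theta',b)=1$ and $d=\partial_\theta\Phi_z(\theta',b)>0$. Put $\mu=(j-1)L/(\theta d)$.

Construct orthants by keeping the nonzero coordinates of $z$, giving $j-1$ of the others values $\ell^{-r}\in[n^{-1/(2j)},\ell^{-1}]$ with $r$ an integer, and choosing the last so that $nP(A)=\mu$. There are $(\log n)^{j-1-o(1)}$ of them, and their corners tend uniformly to $z$. Each pairwise intersection has probability $O\{\mu/(n\ell)\}$. Hence no subject falls in an intersection, and we may delete the intersections.

The union of these sets has probability $o(1)$. The sample restricted to it is therefore within $o(1)$ in total variation of a Poisson process. For that process the sums $\sum_{i\in A}\varphi(bM_i)$ are independent, with cumulant generating functions $\mu\{\Phi_z(\cdot,b)-1+o(1)\}$. By the G\"artner--Ellis theorem, each sum exceeds $(1-\varepsilon)\mu d$ with probability at least
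\[
\exp[-\mu\{\theta'd+o(1)\}]=(\log n)^{-(j-1)\theta'/\theta+o(1)}.
\]
As $\theta'<\theta$, at least one of them does so. For that orthant,
\[
\cT(A)^2\ge2\sum_{i\in A}\varphi(bM_i)\ge2(1-\varepsilon)(j-1)L/\theta .
\]
Together with the preceding steps, this proves $\sup_A\cT(A)^2/(2L)\to\max(k,\Gamma)$.

\medskip\noindent\emph{Step 6: resampling on sparse sets.}
Every sparse upper bracket holds $O(L^6)$ subjects. The sparse sets thus select at most $(\log n)^{k-1+o(1)}$ different subsamples, and only $L^{O(1)}$ when $k=1$. With Gaussian multipliers, the sparse supremum of $\cT^{*2}/(2L)$ is at most $k-1+o_p(1)$. When $k=1$, the sparse supremum of $|\cT^*|$ is $O_p(\log L)$ for any permitted multipliers.

When $k\ge2$, repeat the construction of Step~5 with $z=0$ and $\mu=1$. At least $(\log n)^{1/2}$ different subjects are then alone in a sparse orthant, where $|\cT^*|=|G_i|$. With exponential multipliers it follows that $\sup|\cT^*|\ge L/3$.

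\medskip\noindent\emph{Step 7: fitted residuals.}
Work on the event $\max_i|e_i(\bh)-e_i|\le Kn^{-1/2}$, whose probability can be made arbitrarily close to one. By Lemma~\ref{lem:basic},
\[
|\widehat M_i(\tau)-M_i|\le O_p(n^{-1/2})+I(|\epsilon_i-\tau|\le Kn^{-1/2}).
\]
Let $I_A$ be the sum of these indicators over $i\in A$. The union of the sets with $nP(A)\le n^{1/4}$ has probability $O(n^{-3/4}\log^{k-1}n)$, so $I_A=0$ for all of them. For the other sets, bracketing gives $I_A\le K\{n^{1/2}P(A)+L\}$. Now
\begin{equation}\label{eq:diff}
\widehat h_i(A)-h_i(A)=1_A(Z_i)\{\widehat M_i(\tau)-M_i\}-\int^\tau R_A(s,\bh)\,d\widehat M_i(s)\pm\widehat D^\top\widehat\xi_i .
\end{equation}
Since $R_A\le K|A|/n$, condition C4 gives
\[
\Big|U(\tau,A;\bh)-\sum_ih_i(A)\Big|+\|\widehat h(A)-h(A)\|\le O_p(n^{-1/2})|A|+2I_A .
\]

Sets without subjects contribute zero to both statistics. The union of the sparse sets contains $O(L^6\log^{k-1}n)$ subjects on average, and by C5 none of them has $|M_i|\le n^{-1/4}$. For the remaining sets, $\|h(A)\|^2\asymp nP(A)$. The last display, divided by $\|h(A)\|$, is therefore uniformly $O_p\{P(A)^{1/2}+n^{-1/9}\}$.

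On sets that are not large, this relative error is $O_p(\ell^{-1/2})$. By \eqref{eq:sub}, replacing true by fitted quantities changes both $\cT$ and $\cT^*$ there by $o_p(L^{-1/2})$.

On large sets, $\{nP(A)\}^{1/2}/\|\widehat h(A)\|=O_p(1)$ uniformly. When $P(A)$ is below a sufficiently small constant, this follows from the relative error bound. Otherwise it follows from the uniform convergence of $n^{-1}\|\widehat h\|^2$ to the variance of $\W$, which is continuous and positive. By \eqref{eq:upper}, large sets contribute $o_p(L^{1/2})$ to $S_n$.

For $S_n^*$, multiply \eqref{eq:diff} by $G_i$ and sum. The first term is $O_p(n^{1/4}\log n)$ by \eqref{eq:sub}. The second is $O_p(|A|n^{-1/2})$ by integration by parts: $R_A$ has variation $O_p(|A|/n)$, and $\sup_t|\sum_iG_i\widehat M_i(t)|=O_p(n^{1/2})$ by Kolmogorov's inequality. The third has the same order by C4. So large sets also contribute $o_p(L^{1/2})$ to $S_n^*$.

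\medskip\noindent\emph{Step 8: conclusions.}
The limit of $S_n^2/(2L)$ follows from Steps 5 and 7. In case (a), where $\Gamma=0$, and in case (b) with $\Gamma<k$, both suprema equal their central parts with probability tending to one. Step~2 then shows that the $p$-value is asymptotically uniform. In case (b) with $\Gamma>k$, we have $S_n^{*2}/(2L)\to k<\Gamma$, so the $p$-value tends to zero. In case (c), $S_n=O_p(L^{1/2})$ and $S_n^*\ge L/4$, so the $p$-value tends to one.

The alternatives \eqref{eq:local} are contiguous to the null, so all statements of convergence in probability persist. The central supremum of $|\cT|$ depends only on subjects in a fixed region of probability $o(1)$. The squared Hellinger distance between the null and alternative laws of the data in that region is $n\cdot o(1/n)$. The law of this supremum thus changes by $o(1)$ in total variation, which proves the last assertion. \qed

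\subsection{Proof of Theorem~\ref{thm:omni}}
Let $m=\lfloor n^{1/3}\rfloor$, and let $A$ contain the $m$ subjects with the smallest values of the continuous covariate. Choose $t$ with $\Lambda(t)=1/(m\log n)$. By Lemma~\ref{lem:basic}, $\widehat\Lambda(t,\bh)/\Lambda(t)\to1$ in probability.

With probability tending to one, fitting moves every residual by at most $\delta=n^{-1/2}\log n$. Since $m\Lambda(t+\delta)\to0$, no member of $A$ has an uncensored fitted residual at or below $t$. By C2, at least $cm$ members are still at risk at $t$. Hence
\[
U(t,A;\bh)=-\sum_{i\in A}\widehat\Lambda\{t\wedge e_i(\bh),\bh\}\le-c/\log n .
\]
On the other hand, $\widehat h_i=1_A(Z_i)\widehat M_i(t)-\int^tR_A\,d\widehat M_i+\widehat D^\top\widehat\xi_i$. The first vector has norm at most $m^{1/2}\widehat\Lambda(t,\bh)$, and the other two have norm $O_p(mn^{-1/2})$. Thus $\|\widehat h(t,A)\|=O_p(n^{-1/6})$, which proves the assertion about $S_n$.

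As $t$ and $A$ vary, the vector $\widehat m(t,A)$ takes at most $(n+1)^{p+1}$ values. Each $\widehat h(t,A)$ lies in the span of one such value and the $p$ columns of $(\widehat\xi_i^\top)_{i\le n}$. So \eqref{eq:sub} gives $S_n^*=O_p(\log n)$, whether or not $t$ is restricted. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}
\begin{lemma}\label{lem:reorder}
Assume C1 and C2, and fix $K$. Uniformly over orthants $A$, times $t,t'\le\tau$ with $|t-t'|\le Kn^{-1/2}$, and $|\beta-\beta_0|\le Kn^{-1/2}$,
\[
\sum_i|w_i(t',A;\beta)-w_i(t,A;\beta_0)|\le O_p(1)\big[1+\{|A|\Lambda(t)\}^{1/2}\big].
\]
This also holds along any sequence of laws with the same distribution of $(Z,C)$, under which the hazard of $\epsilon$ given $(Z,C)$ is at most $2\lambda$.
\end{lemma}

\begin{proof}
Let $\delta=O(n^{-1/2})$ bound $|t-t'|+\max_i|e_i(\beta)-e_i|$. We first show that, uniformly in $A$ and $s\le\tau$,
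\begin{equation}\label{eq:window}
\#\{i\in A:|\epsilon_i-s|\le2\delta\}\le O_p(1)\big[1+\{|A|\Lambda(s)\}^{1/2}\big].
\end{equation}
Condition on the covariates, and let $a\in\{1,1/2,1/4,\ldots\}$. By bracketing each coordinate to empirical mass $a/p$, we find $O(a^{-p})$ sets $B$ with $|B|\le2na$ such that every orthant with $|A|\le na$ lies in one of them. For $l\ge1$, let
\[
\mathcal I_l=\{s\le\tau+1:l-1\le(n\Lambda(s))^{1/2}<l\}.
\]
The number of $i\in B$ with $\epsilon_i\in\mathcal I_l$ has mean at most $8al$. For $K'\ge8e^2$, Chernoff's bound shows that it exceeds $K'(1+a^{1/2}l)$ with probability at most
\[
(8ea^{1/2}/K')^{K'(1+a^{1/2}l)}\le e^{-K'}a^{K'/2}\exp(-a^{1/2}l).
\]
The sum over $l$, $B$ and $a$ tends to zero as $K'\to\infty$. Since $\Lambda^{1/2}$ is Lipschitz, the window in \eqref{eq:window} meets $O(1)$ intervals $\mathcal I_l$, each with $l\le\{n\Lambda(s)\}^{1/2}+O(1)$. Choosing $|A|\le na<2|A|$ proves \eqref{eq:window}.

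We may assume that at least $cn$ subjects are at risk at $\tau+\delta$, so that $R_A\le K|A|/n$. If $N_i(t',\beta)\ne N_i(t)$, then $|\epsilon_i-t|\le\delta$. Each such subject contributes at most $1_A(Z_i)+K|A|/n$. Applying \eqref{eq:window} to $A$ and to the whole space bounds their total as required.

If both counting indicators equal one, the two risk sets differ only by subjects $j$ with $|e_j-\epsilon_i|\le2\delta$. The contribution of $i$ is then at most
\[
\frac Kn\sum_jI(|e_j-\epsilon_i|\le2\delta)\{1_A(Z_j)+|A|/n\}.
\]
For each $j$, apply \eqref{eq:window} to the whole space at $s=e_j\wedge t$. It shows that at most $O_p(1)[1+\{n\Lambda(t)\}^{1/2}]$ indices $i$ occur. The total is $O_p(|A|/n)[1+\{n\Lambda(t)\}^{1/2}]$, which is within the stated bound.
\end{proof}

\noindent\emph{Uniform control of the integrands.}
Let $H(t)=\E N_1(t)$, so that $dH\asymp d\Lambda$ up to $\tau$. We can write $H\{\widehat t(\beta_0)\}=\min\{V_{(\nu)},H(\tau)\}$, where the $V_{(\nu)}$ are uniform order statistics. Since $\max_\nu nV_{(\nu)}/\nu=O_p(1)$, we have $\Lambda\{\widehat t(\beta_0)\}\le O_p(1)\nu/n$ uniformly in $\nu$. Also $|\widehat t(\bh)-\widehat t(\beta_0)|=O_p(n^{-1/2})$ uniformly.

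The function $w\mapsto\log(1+\gamma w)$ is $2|\gamma|$-Lipschitz on $[-1,1]$. Lemma~\ref{lem:reorder} therefore gives a single $K_n=O_p(1)$ such that
\begin{equation}\label{eq:dom}
|\log\cE(u,x;\bh)-\log\cE(u,x;\beta_0)|+\Big|\gamma\widetilde D^\top\sum_iG_i\widehat\xi_i\Big|\le K_n|x|\quad\text{for all }(u,x).
\end{equation}

Given the covariates, $\widehat A$ and $\gamma$ are fixed, $U(\cdot,\widehat A;\beta_0)$ is a martingale, and $\widehat t(\beta_0)$ is a stopping time. The product $\cE(u,x;\beta_0)$ is the stopped stochastic exponential of $\gamma U$, so it has mean one. Likewise $\exp(\gamma\sum_iG_i\widehat m_i-\gamma^2\|\widehat m\|^2/2)$ has mean one given the data. By \eqref{eq:dom}, for any measurable set $\Omega$, the contribution of $\Omega$ to either $\bar\cE_n$ or $\bar\cE_n^*$, multiplied by $I(K_n\le K)$, has expectation at most
\begin{equation}\label{eq:UI}
\int_\Omega e^{K|x|}\,d\Pi .
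\end{equation}
This is finite and tends to zero with $\Pi(\Omega)$.

\medskip\noindent\emph{Part (a).}
Let $A_u$ be the orthant defined by the population quantiles, and choose $t_u\le\tau$ with $H(t_u)=u_0\wedge H(\tau)$. For almost every $u$, the empirical cell converges to $(t_u,A_u)$ in the semimetric $|\Lambda(t)-\Lambda(t')|+P(A\triangle A')$. This holds even with atoms, since $F\circ F^{-1}$ has only countably many discontinuities for any distribution function $F$.

The set of $u$ with $P(A_u)=0$ is a lower set, so its boundary is Lebesgue null. At its interior points, $\widehat A$ contains no subject with probability tending to one, and both integrands then equal one. Put $\gamma_\infty=0$ on this set and $\gamma_\infty=x\{u_0P(A_u)\}^{-1/2}$ elsewhere.

By Egorov's theorem, we can discard a set of arbitrarily small $\Pi$-measure so that these convergences are uniform, $x$ is bounded, and $u_0P(A_u)$ is either zero or bounded away from zero. Where it is positive, $n^{1/2}\gamma\to\gamma_\infty$. A Taylor expansion and Lemma~\ref{lem:basic} give, uniformly,
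\[
\log\cE(u,x;\bh)=\gamma_\infty W_n(t_u,A_u)-\tfrac12\gamma_\infty^2\sigma^2(t_u,A_u)+o_p(1).
\]
The discarded set is controlled by \eqref{eq:UI}. Hence $\bar\cE_n$ converges in law to the almost surely finite variable
\[
\bar\cE=\int\exp\{\gamma_\infty\W(t_u,A_u)-\tfrac12\gamma_\infty^2\sigma^2(t_u,A_u)\}\,d\Pi .
\]

Lemma~\ref{lem:basic} also gives $\widetilde D\to D$ uniformly. Given the data, the exponent in $\bar\cE_n^*$ is Gaussian. On the retained set, its mean and covariance converge uniformly to those of the exponent in $\bar\cE$. The integrands have bounded second moments there, so the integrals can be approximated, uniformly in $n$, by averages over finitely many draws from $\Pi$. With \eqref{eq:UI}, this proves that the conditional law of $\bar\cE_n^*$ converges in probability to that of $\bar\cE$.

It remains to exclude atoms. Choose a cell at which $\W$ has positive variance, and call its standardized value $\zeta$. Write $\W=f\zeta+\W'$, with $\W'$ independent of $\zeta$. The function $f$ is nonzero near the chosen cell. Taking each $u_q$ just below the corresponding probability level shows that this neighborhood has positive $\Pi$-measure. Given $\W'$, the variable $\bar\cE$ is therefore strictly convex in $\zeta$ wherever it is finite. Its law is thus continuous, and (a) follows.

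\medskip\noindent\emph{Part (b).}
By contiguity, the approximations above and the limiting critical value are unchanged. By Le Cam's third lemma, $\W$ is shifted by $\kappa$ times a fixed continuous function. If that function is nonzero, its product with $\gamma_\infty$ is positive on a set of positive $\Pi$-measure. Fatou's lemma gives $\bar\cE\to\infty$ as $\kappa\to\infty$.

\medskip\noindent\emph{Fixed alternatives.}
The process $U/n$ converges uniformly near $\beta^*$ to a limit that is continuous at $\beta^*$, uniformly over cells. This limit is bounded away from zero on a set of $u$ of positive measure. On that set, take $x$ of the appropriate sign with $|x|/n^{1/2}\in[\varepsilon,2\varepsilon]$. For small $\varepsilon$,
\[
\log\cE\ge\gamma U-n\gamma^2\ge cn .
\]
These $x$ have probability $\exp\{-O(n^{3/4})\}$, so $\log\bar\cE_n\ge cn/2$. Meanwhile $\widetilde D=o_p(n^{1/2})$ uniformly, and therefore $\log\bar\cE_n^*\le o_p(n)$. \qed

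\subsection{Proof of Theorem~\ref{thm:opt}}
Write $\sigma_v=\sigma(t_v,A_v)$. On $\mathcal V_n$ we have $v_1\cdots v_p\le1/2$. By C2, it follows that $\sigma_v^2\asymp v_0\cdots v_p$. Thus $\gamma_v\to0$ and $n\sigma_v^2\to\infty$ uniformly. We take $b>0$, the other sign being identical.

\medskip\noindent\emph{Part (a).}
Consider any sequence $v\in\mathcal V_n$. By Lemma~\ref{lem:reorder} and C6, \eqref{eq:dom} holds under $P_{v,b}$. In particular $\bar\cE_n^*=O_p(1)$, so it suffices to prove that $\bar\cE_n\to\infty$ in probability.

Compute $H$ under $P_{v,b}$, and put
\[
u_0^\circ=H(t_v),\qquad u_q^\circ=P(Z_q\le v_q),\qquad x^\circ=\gamma_v\{nu_0^\circ P(A_v)\}^{1/2}.
\]
Then $u_q^\circ\asymp v_q$ and $x^\circ\asymp b$. For a small fixed $\eta>0$, let $\Omega$ be the box on which every $u_q/u_q^\circ$ and $x/x^\circ$ lies in $[1-\eta,1]$. The density of $u_q$ is $[s\log(e/s)\{1+\log\log(e/s)\}^2]^{-1}$. Therefore
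\begin{equation}\label{eq:prior}
-\log\Pi(\Omega)\le\cL+O(\log\cL)+O(b^{3/2})=\{1+o(1)\}\cL .
\end{equation}

Fix $(u,x)\in\Omega$, and write $\widehat t=\widehat t(\beta_0)$. The following statements have probability tending to one, uniformly in this choice. Since $nu_q^\circ\to\infty$, the empirical quantiles have relative error $o_p(1)$. Consequently
\[
|\widehat A\triangle A_v|\le K\eta nP(A_v),\qquad \Lambda(\widehat t)=\Lambda(t_v)\{1+O(\eta)\},\qquad \gamma=\gamma_v\{1+O(\eta)\}.
\]
Write $Y_A=\sum_{i\in A}Y_i$ and $w_i=w_i(\widehat t,\widehat A;\beta_0)$. Since $nP(A_v)\to\infty$, the risk set sizes are uniformly within a factor $1+o_p(1)$ of their null expectations. The compensators of $\sum_iw_i$ and $\sum_iw_i^2$ are, respectively,
\begin{align*}
\gamma_v\int^{\widehat t\wedge t_v}(Y_{\widehat A\cap A_v}-R_{\widehat A}Y_{A_v})\,d\Lambda&=n\gamma_v\sigma_v^2\{1+O(\eta)\},\\
\{1+o(1)\}\int^{\widehat t}Y_{\widehat A}(1-R_{\widehat A})\,d\Lambda&=n\sigma_v^2\{1+O(\eta)\}.
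\end{align*}
Both martingale remainders are $O_p(n^{1/2}\sigma_v)$ by Lenglart's inequality. Expanding the logarithm and using \eqref{eq:dom}, we obtain
\[
\log\cE(u,x;\bh)\ge\gamma\sum_iw_i-\{\tfrac12+o(1)\}\gamma^2\sum_iw_i^2-O_p(b)\ge\{\tfrac12-O(\eta)\}b^2 .
\]
By Fubini's theorem and Markov's inequality, this holds on at least half of the $\Pi$-measure of $\Omega$, with probability tending to one. Combining it with \eqref{eq:prior} gives
\[
\log\bar\cE_n\ge\{\rho-1-O(\eta)-o(1)\}\cL ,
\]
which diverges when $\eta$ is small.

\medskip\noindent\emph{Part (b).}
We average likelihood ratios, as in D\"umbgen and Spokoiny (2001), although our cells overlap. Take all $v\in\mathcal V_n$ whose coordinates have the form $a_q\cL^{4r}$, with $r$ a nonnegative integer. Their number $J$ satisfies $\log J\ge\{1-o(1)\}\cL$. Let $\mathcal R_v$ be the likelihood ratio of the sample under $P_{v,b}$ to that under the null.

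For one subject, the likelihood ratio is the stochastic exponential of $\gamma_v\int g_v\,dM_1$, and it is bounded. For distinct grid points $v$ and $v'$, the covariance formula for martingales gives
\[
\E_0\mathcal R_v\mathcal R_{v'}\le\Big(1+K\gamma_v\gamma_{v'}\E\int^\tau|g_vg_{v'}|\,d\Lambda\Big)^n
\le\exp\Big\{Kb^2\prod_{q=0}^p\frac{v_q\wedge v_q'}{(v_qv_q')^{1/2}}\Big\}.
\]
The product is at most $\cL^{-2}$, so the right side is $1+o(1)$.

Under $P_{v,b}$, the variable $\log\mathcal R_v$ has mean
\[
n\E\int^\tau\{(1+\gamma_vg_v)\log(1+\gamma_vg_v)-\gamma_vg_v\}Y_1\,d\Lambda=\{\tfrac12+o(1)\}b^2
\]
and variance $O(b^2)$. Fix $\rho<\rho'<1$. Chebyshev's inequality gives $P_{v,b}(\mathcal R_v\le J^{\rho'})\to1$ uniformly. Hence $J^{-1}\sum_v\mathcal R_vI(\mathcal R_v\le J^{\rho'})$ has null mean $1-o(1)$ and second moment at most $J^{\rho'-1}+1+o(1)$. It follows that $J^{-1}\sum_v\mathcal R_v\to1$ in $L_1$. The average power of any test over the grid therefore exceeds its size by at most $o(1)$. \qed

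\subsection{Proof of Corollary~\ref{cor}}
As $\Lambda(\tau)\to\infty$, the residual converges in $L_2$ to $M=1-V$, with $V$ standard exponential. Let $\Phi$ refer to this limit. We show that
\begin{equation}\label{eq:two}
\Phi(1/2,b)<1\ \text{ for all }b\ne0,\qquad \Phi(2/3,1)>1 .
\end{equation}
The continuity and compactness argument of Step~3, applied with $\Lambda(\tau)$ as the varying parameter, then gives $1/2<\theta(z)<2/3$ for large $\Lambda(\tau)$. Since $\Gamma=(p-1)/\theta(0)$, the corollary follows from Theorem~\ref{thm:link}.

For the first inequality, let $g=e^{\varphi/2}$, $F(b)=\E g(bM)$ and $F_1(b)=\E Mg(bM)$. Apply the identity $\E f(M)=f(1)-\E f'(M)$ to $f(x)=g(bx)$ and to $f(x)=xg(bx)$. This gives
\[
F=g(b)-b(F-bF_1)/2,\qquad F_1=g(b)-F-bF' .
\]
At a stationary point of $F$, therefore,
\[
F(b)=g(b)\,\frac{2+b^2}{2+b+b^2}.
\]
The negative logarithm of the right side vanishes at zero and has derivative
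\[
\frac{b(2-4b+3b^2+b^4)}{2(2+b^2)(2+b+b^2)},
\]
which has the sign of $b$. Thus $F<1$ at every nonzero stationary point. Also $F(b)<1$ for small $b\ne0$, and $F(b)\to0$ as $|b|\to\infty$. Hence $F(b)<1$ for all $b\ne0$.

For the second inequality, $\Phi(2/3,1)=e^{1/3}\int_0^\infty e^{-x-x^2/3}\,dx$. The power series for the normal integral gives
\[
\int_0^\infty e^{-x-x^2/3}\,dx=\frac{(3\pi)^{1/2}e^{3/4}}{2}-\sum_{j\ge0}\frac{(3/2)^{j+1}}{(2j+1)!!}>3.2495-2.5325=0.7170 .
\]
Since $e^{-1/3}<0.7166$, this proves \eqref{eq:two}. \qed

\end{document}
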